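# Shape restricted regression with errors in both variables: which error sets the rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz regression function on an interval is observed with independent errors of known distribution in both variables. We show that, under a shape restriction, the minimax rate in the graph distance depends on the smoothness of both errors, and that a normal error in the covariate no longer forces a logarithmic rate. With $\nu$ observations, normal covariate errors and Laplace response errors, the rate is, up to a logarithm, $\nu^{-1/7}$ for monotone functions and $\nu^{-1/11}$ for convex functions. Without a shape restriction no power of $\nu$ is attainable.

**Keywords.** errors-in-variables, shape restrictions, graph distance, deconvolution, minimax rate
**AMS classification.** 62G08, 62G20, 62C20

## 1 Introduction

We study the model of Pflug and Wets [13] with one covariate. The data are i.i.d. pairs
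$$(X_i,Y_i)=(U_i+V_i,\ c(U_i)+W_i),\qquad i=1,\dots,\nu,$$
where $U_i,V_i,W_i$ are independent and $U_i$ has an unknown law $\mu$ on $[0,1]$. We write $\rho_{\mu,c}$ for the law of $(U,c(U))$. The loss $d(c_1,c_2)$ is the Euclidean Hausdorff distance between the closed graphs.

Pflug and Wets treat the consistency of maximum likelihood for convex, monotone, unimodal and Lipschitz functions. Their model treats the two axes alike: the density of the response error $W$ is specified, just as that of $V$ is. In the usual theory only $V$ affects the rate of convergence. We ask whether this remains true under a shape restriction.

**Assumptions.**

(i) $\mu$ belongs to the set $\mathcal M$ of laws on $[0,1]$ with a density between $1/A$ and $A$, where $A>1$ is given.

(ii) $c$ belongs to the set $\mathcal C_L$ of 1-Lipschitz functions $[0,1]\to[-1,1]$. We consider the subclasses $\mathcal C_m$ (nondecreasing), $\mathcal C_c$ (convex) and $\mathcal C_r$ (at most $r$ monotone pieces). The unimodal functions lie in $\mathcal C_2$. On $\mathcal C_L$ one has $d(c_1,c_2)\le\|c_1-c_2\|_\infty\le\sqrt2\,d(c_1,c_2)$.

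(iii) $V$ and $W$ have moments of all orders and known positive continuous densities $h_V,h_W$, of *orders* $\alpha,\beta\in(3/2,\infty]$ respectively. Here $h$ has order $\alpha<\infty$ if its Fourier transform $\hat h(t)=\int e^{itx}h(x)dx$ satisfies $|\hat h(t)|\asymp(1+|t|)^{-\alpha}$ on $\mathbb R$. It has order $\infty$ if $\hat h$ decays faster than every power.

(iv) (For the lower bounds only.) Each of the two densities is smooth outside a bounded set and satisfies, for some $k_0$ and every $j\ge0$,
$$\sum_{|k|\ge k_0}\ \sup_{|x-k|\le1}|h^{(j)}(x)|^2\Big/\inf_{|x-k|\le3}h(x)<\infty .$$

Assumptions (iii) and (iv) hold for the normal law (order $\infty$), the Laplace law (order 2) and the symmetrized gamma law with $\hat h(t)=(1+t^2)^{-\alpha/2}$. The minimax risk is
$$R^\nu(\mathcal C)=\inf_{\tilde c}\ \sup_{\mu\in\mathcal M,\,c\in\mathcal C}\mathbb E\,d(\tilde c,c).$$
Constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $A$, $r$, the error laws and auxiliary functions fixed once and for all.

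**The estimate.** Fix an integer $N$ that exceeds every finite one of $\alpha,\beta$ by more than 1. Take a compactly supported orthonormal wavelet basis of class $C^N$ with $N$ vanishing moments [7]. Let $\mathcal W_n$, $n\ge0$, be the $O(2^n)$ basis functions of level $n$ whose supports meet $[-1,1]$, with the scaling functions included in $\mathcal W_0$. Put $q=2r$ for $\mathcal C_r$ and $q=3$ for the other classes. The test functions of level $n$ are
$$
\begin{aligned}
g(u,y)&=2^{-n\beta}u^j\psi(y), &&\psi\in\mathcal W_n,\ 0\le j\le q &&(\text{if }\beta<\infty),\\
g(u,y)&=2^{-n\alpha}y^j\psi(u), &&\psi\in\mathcal W_n,\ 0\le j\le 1 &&(\text{if }\alpha<\infty).
\end{aligned}
$$
Let $\|\rho_1-\rho_2\|_*$ be the supremum of $|\int g\,d(\rho_1-\rho_2)|$ over the test functions of all levels.

Each $g$ has a companion $g^*$ with $\mathbb E g^*(u+V,y+W)=g(u,y)$. For the first kind, replace $u^j$ by the polynomial $H_j$ with $\mathbb EH_j(u+V)=u^j$, and replace $\psi$ by
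$$\psi^*(y)=\frac1{2\pi}\int e^{-ity}\,\frac{\hat\psi(t)}{\hat h_W(-t)}\,dt,$$
as in [8]. For the second kind exchange the two errors. Set
$$\Gamma^\nu(\mu,c)=\max_{g:\ 2^n\le\sqrt\nu}\Big|\frac1\nu\sum_{i=1}^\nu g^*(X_i,Y_i)-\int g\,d\rho_{\mu,c}\Big|. \tag{1}$$
The estimate $(\hat\mu^\nu,\hat c^\nu)$ minimizes $\Gamma^\nu$ over $\mathcal M\times\mathcal C$ up to $1/\nu$. It can be chosen measurably from a countable dense subset, and it involves no bandwidth. If $\alpha=\infty$, it uses only the first $q$ moments of $V$.

To put the result in context, we recall what is known. Fan and Truong [9] showed that, for smoothness one, deconvolution kernel estimates attain the optimal pointwise rate $\nu^{-1/(2\alpha+3)}$. For normal $V$ the optimal rate is a power of $\log\nu$ at every finite smoothness. Adaptive versions are in [5, 6], where faster rates under normal errors require infinitely smooth functions [6]. These papers leave the law of $W$ unspecified. Carroll, Delaigle and Hall [3] impose shape restrictions by tilting a deconvolution kernel estimate. In instrumental regression, Chetverikov and Wilhelm [4] found that monotonicity reduces ill-posedness near constant functions. The gains below hold uniformly over whole classes.

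We use three known ideas. Exchanging the axes of a monotone relation is inverse regression [12]. Recovering a monotone function from the two marginal laws is unlinked regression [1, 2, 14], which also takes the law of $W$ as known. Finally, $r$ atoms with unknown weights are determined by their moments of orders $0,\dots,2r-1$, a fact that governs the rates for finite mixtures [10, 16]. We apply it to the points at which a horizontal line meets the graph.

Define
$$E_r=\min\big\{\,2\alpha+3,\ \ \max(2\alpha+1,\,2\beta+2r-1),\ \ 2\beta+4r-1\,\big\}.$$

**Theorem.** Assume (i)–(iv), and let at least one of $\alpha,\beta$ be finite.

(a) For monotone functions, $R^\nu(\mathcal C_m)\asymp(\log\nu/\nu)^{1/E_1}$.

(b) For convex functions, if $\beta\le7/2$ or $\alpha\le\beta$,
$$\nu^{-1/E_2}\lesssim R^\nu(\mathcal C_c)\lesssim(\log\nu/\nu)^{1/E_2}.$$
The lower bound holds without this condition.

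(c) If $\beta<\infty$, then with $F_r=4r+(2\beta+1)(r+\frac32)$,
$$\nu^{-1/E_r}\lesssim R^\nu(\mathcal C_r)\lesssim(\log\nu/\nu)^{1/F_r}.$$

(d) If $\alpha<\infty$, then $R^\nu(\mathcal C_L)\asymp(\log\nu/\nu)^{1/(2\alpha+3)}$. If $\alpha=\infty$, then $\nu^aR^\nu(\mathcal C_L)\to\infty$ for every $a>0$.

All upper bounds are attained by $\hat c^\nu$. If $\alpha=\beta=\infty$, none of the four classes admits a polynomial rate.

By (d), knowing the law of $W$ gains nothing by itself. The gain comes from combining it with the shape restriction.

Some questions are left open. A logarithmic gap remains in (b), and the convex exponent is not determined for $\alpha>\beta>7/2$. For $\alpha=\infty$, part (c) shows only that the best exponent is of order $1/r$. We make no claim about the rate of the maximum likelihood estimate.

**Proof.**

*Upper bounds.* For $\psi\in\mathcal W_n$, assumption (iii) and scaling give $\|\psi^*\|_2\lesssim2^{n\beta}$ and $\|\psi^*\|_\infty\lesssim2^{n(\beta+1/2)}$. The error densities are bounded, and $X,Y$ are independent given $U$. Hence test functions of either kind satisfy
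$$\mathbb E\,g^*(X,Y)^2\le C,\qquad |g^*(X,Y)|\le C2^{n/2}(1+|V|+|W|)^q. \tag{2}$$
The event $(1+|V|+|W|)^q>\nu^{1/8}$ has probability $O(\nu^{-2})$. Setting $g^*$ to zero on it changes the mean by $O(1/\nu)$, by the Cauchy–Schwarz inequality. For $2^n\le\sqrt\nu$ the truncated variable is $O(\nu^{3/8})$. Bernstein's inequality and a union bound over $O(\sqrt\nu)$ functions give, at the true pair,
$$\mathbb P\big(\Gamma^\nu(\mu,c)>C\sqrt{\log\nu/\nu}\,\big)\le C/\nu. \tag{3}$$
Test functions with $2^n>\sqrt\nu$ are $O(\nu^{-1/2})$ on $[-1,1]^2$, because $\alpha,\beta>3/2$. So, with probability at least $1-C/\nu$,
$$\|\rho_{\hat\mu^\nu,\hat c^\nu}-\rho_{\mu,c}\|_*^2\lesssim\log\nu/\nu .$$
Lemmas 1–4 of Section 2 show that $\|c_1-c_2\|_\infty^E\lesssim\|\rho_1-\rho_2\|_*^2$ for the required exponents $E$. Use Lemmas 2 and 4 for (a), Lemmas 1 and 4 for (b), Lemma 3 for (c) and Lemma 4 for (d). If $\alpha\le\beta$, then $E_2=2\alpha+3$ and Lemma 4 alone gives (b). Since the loss is bounded, the upper bounds follow.

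*Lower bounds.* Only upper bounds on $|\hat h_V|$ and $|\hat h_W|$ are used here, so we may replace an infinite order by a large finite number. This leaves $E_r$ unchanged if it is finite, and makes it arbitrarily large otherwise.

We start from a function $c^0$ with $r$ monotone pieces on an interval $[-\Lambda,\Lambda]$:

- for $\mathcal C_m$, take $r=1$ and $c^0(u)=u/2$ on $[-9,9]$;
- for $\mathcal C_c$, take $r=2$ and $c^0(u)=u^2/32-1$ on $[-9,9]$;
- for $\mathcal C_r$, take a zigzag with slopes $\pm1/2$ between the levels $-1$ and $2$.

The graph crosses the strip $0\le y\le1$ along smooth arcs $u_1(y)<\dots<u_r(y)$. Lebesgue measure in $u$, lifted to the graph, puts the mass $w_k(y)dy$ on the $k$-th arc, where $w_k=|u_k'|$.

Fix an integer $Q>\max(\alpha,\beta)$. Let $\Theta\subset C_c^\infty(0,1)$ be a linear space whose finite dimension exceeds the number of monomials in $(u,y)$ of degree less than $Q+2r$. For small $\theta\in\Theta$ define new arcs $u_k^\theta$ and weights $w_k^\theta$ by one of the following systems, solved at each $y$:
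$$
\begin{aligned}
\text{(I)}\quad&\sum_kw_k^\theta(u_k^\theta)^j=\sum_kw_ku_k^j+\theta\,1_{\{j=2r-1\}},&&0\le j\le2r-1;\\
\text{(II)}\quad&\sum_k(-1)^k(u_k^\theta)^j=\sum_k(-1)^ku_k^j+\theta\,1_{\{j=r\}},&&1\le j\le r,\qquad w_k^\theta=|(u_k^\theta)'|.
\end{aligned}
$$
Up to nonzero factors, the Jacobians are a confluent and an ordinary Vandermonde determinant with distinct nodes. By the implicit function theorem, the solutions are smooth functions of $(y,\theta(y))$ and agree with $u_k,w_k$ outside the support of $\theta$.

The new arcs are $C^2$-close to the old ones. For small $\theta$ they therefore define a 1-Lipschitz function $c^\theta$ of the same shape as $c^0$, and the weights define a measure $\rho^\theta$ on its graph. On the arcs the design density is $w_k^\theta/|(u_k^\theta)'|$, which lies in $[1/A,A]$; elsewhere it is 1. The total mass is unchanged: in (I) by the equation $j=0$, and in (II) because the design density is identically 1.

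Following Hobby and Rice [11], apply the Borsuk–Ulam theorem on a small sphere in $\Theta$. It gives $\theta\ne0$ such that $\Delta=\rho^\theta-\rho^{-\theta}$ annihilates all polynomials of degree less than $Q+2r$.

We have $c^\theta\ne c^{-\theta}$. In (II) this follows from the equation $j=r$. In (I), equal arcs would force equal weights by the equations $j\le r-1$, and then $\theta=0$ by the last equation.

For all continuous $\phi$, the measure $\Delta$ also annihilates
$$u^j\phi(y)\quad(0\le j<j_1)\qquad\text{and}\qquad y^j\phi(u)\quad(0\le j<j_2). \tag{4}$$
In (I) this holds with $(j_1,j_2)=(2r-1,0)$. In (II) it holds with $(j_1,j_2)=(r-1,1)$: differentiate the equations in $y$, use that the signs of the $u_k'$ alternate, and recall that the two designs coincide.

Now apply the map $(u,y)\mapsto(\frac12+\delta u,\delta y)$ and multiply the masses by $\delta$. Extend the functions to $[0,1]$ with their end slopes, and extend the design by Lebesgue measure. For small $\delta$ we obtain two admissible pairs at graph distance $\asymp\delta$. By the Lemma in the Appendix, the Kullback–Leibler divergence for one observation is $O(\delta^e)$, where
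$$e=\min(2\alpha+1,\,2\beta+4r-1)\ \text{ in (I)},\qquad e=\min(2\alpha+3,\,2\beta+2r-1)\ \text{ in (II)}.$$
The larger of these two numbers is $E_r$. Taking $\delta$ to be a small multiple of $\nu^{-1/E_r}$, the two-point bound in the Appendix proves the lower bounds in (b) and (c). It also proves the assertion for $\alpha=\beta=\infty$. Letting $r$ be arbitrarily large gives (d) for $\alpha=\infty$.

For $\mathcal C_m$ and $\mathcal C_L$ we may join $K=\lfloor1/(2\Lambda\delta)\rfloor$ translated copies end to end, normalized so that $c(1/2)=0$. The base hypothesis uses $\theta$ in every copy, and the $k$-th alternative uses $-\theta$ in the $k$-th copy. These functions are at mutual distance $\gtrsim\delta$, and each divergence from the base is $O(\nu\delta^{E_r})$ for the whole sample. The bound for many hypotheses applies with $\delta$ a small multiple of $(\log\nu/\nu)^{1/E_r}$. Take $r=1$ for (a). For (d), take $r$ so large that $E_r=2\alpha+3$. □

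## 2 Stability bounds for classes of regression functions

In this section $\rho_k=\rho_{\mu_k,c_k}$ with $\mu_k\in\mathcal M$ and $c_k\in\mathcal C_L$, $k=1,2$. We write
$$\varepsilon=\|\rho_1-\rho_2\|_*,\qquad 8\delta=\|c_1-c_2\|_\infty>0,$$
so that $\delta\le1/4$. For $0<\tau\le1$ put $[\phi]_\tau=\|\phi\|_\infty+\|\phi'\|_1+\tau^{N-1}\|\phi^{(N)}\|_1$. By Basic Fact 1 in the Appendix, whenever the order concerned is finite,
$$\Big|\int u^j\phi(y)\,d(\rho_1-\rho_2)\Big|\lesssim\varepsilon\,[\phi]_\tau\,\tau^{1/2-\beta}\qquad(j\le q), \tag{5}$$
$$\Big|\int y^j\phi(u)\,d(\rho_1-\rho_2)\Big|\lesssim\varepsilon\,[\phi]_\tau\,\tau^{1/2-\alpha}\qquad(j\le 1). \tag{6}$$
The proofs use $\varepsilon$ only through these two inequalities.

For an interval $J$, let $\varphi_J$ and $\sigma_J$ be rescaled copies of two fixed smooth functions with values in $[0,1]$. The bump $\varphi_J$ is supported in the interior of $J$ and equals 1 on its middle third. The step $\sigma_J$ is 0 to the left of the middle third and 1 to its right. Both satisfy $[\,\cdot\,]_{|J|}\le C$. So does the product of $\varphi_J$ with a fixed power of an affine function bounded by 1 on $J$.

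After relabelling, there is a point $u_0$ with $c_2(u_0)-c_1(u_0)=8\delta$. Put $t_k=c_1(u_0)+k\delta$, and choose $B=[b,b+\delta]\subset[0,1]$ containing $u_0$. Then
$$c_1\le t_1\quad\text{and}\quad c_2\ge t_7\qquad\text{on }B. \tag{7}$$

**Lemma 1.**

Let $c_1,c_2$ be convex and $\beta\le7/2$. Then $\delta^{2\beta+7}\lesssim\varepsilon^2$. If $\alpha<\infty$, then also $\delta^{\max(2\alpha+1,\,2\beta+3)}\lesssim\varepsilon^2$.

**Proof.** The reflection $u\mapsto1-u$ preserves (5) and (6). We may therefore assume that $c_2$ has a minimizer in $[0,u_0]$, so that
$$c_2\ge t_7\quad\text{on }[b,1]. \tag{8}$$
The function $\lambda(t)=\min\{u:c_1(u)\le t\}$, defined for $t\ge\min c_1$, is convex and nonincreasing. It describes the left branch of $c_1$. This branch may be almost flat and carry much more mass per unit height than the right one, so we first find a window in which it is nearly straight.

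*Choice of a window.* Let $(p,t)$ satisfy $c_1(p)\le t$, and put $D=p+\delta-\lambda(t+\delta)\ge\delta$. Since $\lambda(t)\le p$, convexity shows that the slopes of $\lambda$ to the right of $t+\delta$ lie in $[-D/\delta,0]$.

Cut $[t+\delta,t+2\delta]$ into $M$ equal intervals. On one of them, $J$, the slope of $\lambda$ varies by at most $D/(\delta M)$. Let $\ell$ be the affine function that agrees with $\lambda$ at the ends of $J$. On $J$ we have $0\le\ell\le1$ and
$$p+\delta-2D\le\lambda\le\ell\le p+\delta-D,\qquad \ell-\lambda\le D/M^2. \tag{9}$$
The interval $\lambda(J)$ has length at most $D/M$. If $u\le p$ and $c_1(u)=y\in J$, then $y>c_1(p)$, and convexity gives $u=\lambda(y)$. Hence
$$\int_{u\le p}\varphi_J(y)\,(u-\ell(y))^2\,d\rho_1\le AD^3/M^5. \tag{10}$$

*The first bound.* We distinguish three cases. In Cases 2 and 3, $M$ is the least integer with $M^4\ge12A^2D^2/\delta^2$.

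Case 1: the sets $\{c_1\le t_4\}$ and $\{c_2\le t_4\}$ are disjoint. The first contains $[\lambda(t_4),b]$, so by (8) the second lies to the left of $\lambda(t_4)$. Therefore
$$T=(u-\lambda(t_4))\,\big(1-\sigma_{[t_3,t_4]}(y)\big)$$
is nonnegative on the graph of $c_1$ and nonpositive on that of $c_2$. On the first graph it is at least $u-b$ over $B$. By (5), $\delta^2\lesssim\varepsilon\delta^{1/2-\beta}$, which is stronger than the claim.

Case 2: $c_1(1)\ge t_3$. Take $(p,t)=(b,t_1)$, so that $J\subset[t_2,t_3]$, and put
$$T=\varphi_J(y)\,(u-\ell(y))^2\,(u-b).$$
By (8), $T\le0$ on the graph of $c_2$. By (9) and (10), the part $u\le b$ contributes at least $-2AD^4/M^5$ to $\int T\,d\rho_1$. For $u\ge b$ we have $T\ge0$. Over $[b+\delta,1]$ the function $c_1$ crosses $J$, and there $T\ge D^2\delta\,\varphi_J(y)$. Basic Fact 2 gives
$$\Big|\int T\,d(\rho_1-\rho_2)\Big|\ge\frac{D^2\delta^2}{3AM}-\frac{2AD^4}{M^5}\ge\frac{D^2\delta^2}{6AM}. \tag{11}$$

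Case 3: neither of the above. Then $c_1(1)<t_3$, and some $p<b$ satisfies $c_1(p)\le t_4$ and $c_2(p)\le t_4$. Use this $p$ and $t=t_4$, so that $J\subset[t_5,t_6]$, and put
$$T=\varphi_J(y)\,(u-\ell(y))^2.$$
By convexity $c_1\le t_4$ on $[p,1]$, so (10) gives $\int T\,d\rho_1\le AD^3/M^5$. The Lipschitz condition gives $b\ge p+3\delta$ and $c_2(p+\delta)\le t_5$. Thus $c_2$ crosses $J$ over $[p+\delta,b]$, where $u-\ell\ge D$. Hence $\int T\,d\rho_2\ge D^2\delta/(3AM)$. The difference of the two integrals is at least $D^2\delta/(4AM)$, which exceeds the right side of (11).

In Cases 2 and 3, inequality (5) with $\tau=\delta/M$ now yields
$$D^2\delta^{\beta+3/2}\lesssim\varepsilon M^{\beta+1/2}\le\varepsilon M^4\lesssim\varepsilon D^2/\delta^2 .$$
This proves the first bound.

*The second bound.* Take $(p,t)=(b,t_1)$, and let $M$ now be the least integer with $M^4\ge18A^2D/\delta$. With $\phi=\varphi_J/\int\varphi_J$, put
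$$T(u,y)=\int_y^\infty\phi(s)(u-\ell(s))\,ds .$$
Then $T=u\,\phi_1(y)+\phi_0(y)$ with $[\phi_j]_{\delta/M}\le C$, and
$$\int T\,d\rho_k=\int\phi(s)L_k(s)\,ds,\qquad L_k(s)=\int_{\{c_k\le s\}}(u-\ell(s))\,d\mu_k .$$

Let $m$ be the convolution of $x_+$ with a fixed symmetric mollifier, rescaled to have support $[-\eta\delta,\eta\delta]$, where $\eta=1/(5A)$. Then $m(x)\ge x_+$ and $\int(m(x)-x_+)\,dx\le\eta^2\delta^2$. For $s\in J$ put
$$G_s(u)=(1-\sigma_B(u))\,m(u-\ell(s)).$$
By (9) and Leibniz' rule, $[G_s]_\delta\lesssim D$. By (8), $L_2(s)\le\int G_s\,d\mu_2$.

The set $\{c_1\le s\}$ is an interval that starts at $\lambda(s)$ and contains $B$. On it, $u-\ell(s)$ is negative only on $[\lambda(s),\ell(s)]$. On the last third of $B$ we have $G_s=0$ and $u-\ell(s)\ge2D/3$. Therefore
$$L_1(s)-\int G_s\,d\mu_1\ge\frac{2D\delta}{9A}-\frac{AD^2}{M^4}-A\eta^2\delta^2\ge\frac{D\delta}{9A}.$$
Average over $s$ with weight $\phi$ and use (5) and (6):
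$$\frac{D\delta}{9A}\le\int T\,d(\rho_1-\rho_2)+\sup_{s\in J}\Big|\int G_s\,d(\mu_1-\mu_2)\Big|\lesssim\varepsilon\big(M^{\beta-1/2}\delta^{1/2-\beta}+D\delta^{1/2-\alpha}\big).$$
Since $M^{\beta-1/2}\le M^4\lesssim D/\delta$, we obtain $1\lesssim\varepsilon(\delta^{-\beta-3/2}+\delta^{-\alpha-1/2})$. □

**Lemma 2.**

Let $c_1,c_2$ be nondecreasing and $\beta<\infty$. Then $\delta^{2\beta+3}\lesssim\varepsilon^2$. If $\alpha<\infty$, then also $\delta^{2\max(\alpha,\beta)+1}\lesssim\varepsilon^2$.

**Proof.** By (7), $c_1\le t_1$ on $[0,b+\delta]$ and $c_2\ge t_7$ on $[b,1]$. Let $J=[t_3,t_4]$.

The function $(u-b-\delta/2)\varphi_J(y)$ is at least $\frac\delta2\varphi_J(y)$ on the first graph and at most $-\frac\delta2\varphi_J(y)$ on the second. If $c_1(1)\ge t_4$, then $c_1$ crosses $J$, and Basic Fact 2 and (5) give $\delta^2\lesssim\varepsilon\delta^{1/2-\beta}$. If $c_1(1)<t_4$, then $\sigma_{[t_4,t_5]}(y)$ has integral 0 under $\rho_1$ and at least $\delta/A$ under $\rho_2$. This gives the stronger bound $\delta\lesssim\varepsilon\delta^{1/2-\beta}$.

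For the second claim, $\sigma_J(y)-\sigma_B(u)$ is nonpositive on the first graph and nonnegative on the second. On the second it equals 1 over the first third of $B$. Hence $\delta\lesssim\varepsilon(\delta^{1/2-\alpha}+\delta^{1/2-\beta})$. □

**Lemma 3.**

Let $c_1,c_2\in\mathcal C_r$, $\beta<\infty$ and $q\ge2r$. Then $\delta^{F_r}\lesssim\varepsilon^2$.

**Proof.** Suppose first that $c_2-c_1\ge4\delta$ everywhere, and let $y^*=\max c_1$. Then $\sigma_{[y^*,y^*+\delta]}(y)$ has integral 0 under $\rho_1$ and at least $\delta/A$ under $\rho_2$. So $\delta^{2\beta+1}\lesssim\varepsilon^2$, which suffices.

Otherwise there is an interval $I$ with one end at $u_0$ on which $c_2-c_1\ge4\delta$, with equality at the other end. One of the two functions then oscillates by at least $2\delta$ on $I$. Call it $c$ and the other $\tilde c$, with measures $\rho$ and $\tilde\rho$.

Cut a subinterval of $c(I)$ of length $\delta$ into $M$ equal open intervals. For one of them, $J$, the set $\tilde c^{-1}(J)$ has Lebesgue measure at most $1/M$. This set is a union of at most $r$ intervals. Choose a point $v_k$ in each and put
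$$T=\varphi_J(y)\prod_k(u-v_k)^2 .$$
Then $\int T\,d\tilde\rho\le A/M^3$. If $u\in I$ and $c(u)\in J$, then
$$|u-v_k|\ge|\tilde c(u)-\tilde c(v_k)|\ge|\tilde c(u)-c(u)|-\delta\ge3\delta .$$
By Basic Fact 2, $\int T\,d\rho\ge\delta^{2r+1}/(3AM)$.

Let $M$ be the least integer with $M^2\ge6A^2\delta^{-2r-1}$. Then (5) gives $\delta^{2r}(\delta/M)^{\beta+1/2}\lesssim\varepsilon$. Since $\delta/M\asymp\delta^{r+3/2}$, the claim follows. □

**Lemma 4.**

If $\alpha<\infty$, then $\delta^{2\alpha+3}\lesssim\varepsilon^2$ for all $c_1,c_2\in\mathcal C_L$.

**Proof.** By (7), the function $(y-t_4)\varphi_B(u)$ has integral at most 0 under $\rho_1$ and at least $\delta^2/A$ under $\rho_2$. Apply (6). □

## 3 Examples

The table gives the minimax rates up to logarithms. A dash means that no power of $\nu$ is attainable.

| $V$ | $W$ | monotone | convex | Lipschitz only |
|---|---|---|---|---|
| Laplace | normal | $\nu^{-1/7}$ | $\nu^{-1/7}$ | $\nu^{-1/7}$ |
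| Laplace | Laplace | $\nu^{-1/5}$ | $\nu^{-1/7}$ | $\nu^{-1/7}$ |
| order 4 | Laplace | $\nu^{-1/7}$ | $\nu^{-1/9}$ | $\nu^{-1/11}$ |
| normal | Laplace | $\nu^{-1/7}$ | $\nu^{-1/11}$ | – |
| normal | normal | – | – | – |

**An unknown scale.** The error densities in [13] are proportional to $\exp(-s\gamma[d_0(z,0)])$, with a translation invariant distance $d_0$ and an unknown $s$. The choice $d_0((v,w),0)=(v^2+|w|)^{1/2}$ and $\gamma(t)=t^2$ gives the fourth row of the table. Its rates persist when $s$ is unknown and ranges over a compact subset of $(0,\infty)$.

Indeed, given $|Y|>1$, the excess $|Y|-1$ is exponential with mean $1/s$. The average excess therefore estimates $1/s$ within $C\sqrt{\log\nu/\nu}$ with probability $1-O(1/\nu)$. Here $\psi^*=\psi-\psi''/s^2$, so each $g^*$ is a polynomial in $1/s$ whose coefficients satisfy (2). By the proof of (3), the sample means of these coefficients are uniformly bounded with the same probability. Substituting the estimate of $1/s$ thus changes (1) by $O(\sqrt{\log\nu/\nu})$.

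**Jumps.** For normal $V$, the Lipschitz condition cannot be dropped from (a), whatever the law of $W$. Fix $k\ge1$. Let $p_-$ on $[-1,0]$ and $p_+$ on $[1,2]$ be the polynomials of degree less than $k$ that have the same moments of orders $0,\dots,k-1$ as $1_{[0,\eta]}$, extended by zero. Both are $O(\eta)$.

For a small fixed $\eta$, compare $c=1_{\{u>0\}}$ under design density 1 with $c=1_{\{u>\eta\}}$ under design density $1-p_-+p_+$. At each of the two levels the moments of orders below $k$ agree. Shrink the $u$-axis by $\delta$ and centre it at $1/2$. The graph distance is then $\eta\delta$. Taylor expansion of $h_V$ bounds the total variation distance for one observation by $C_k\delta^{k+1}$. Hence the risk is $\gtrsim\nu^{-1/(k+1)}$ for every $k$.

**Two covariates.** For standard normal $V$ in $\mathbb R^2$ there is no polynomial rate for convex Lipschitz functions, even with the uniform design. Put the origin at the centre of the square, let $e_1,\dots,e_k$ be the $k$-th roots of unity with $k\ge3$, and set
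$$c(u)=\max\Big\{\tfrac12|u|,\ \delta+\tfrac14\max_j\langle u,e_j\rangle\Big\}.$$
Let $\tilde c$ be $c$ rotated by $\pi/k$. The two functions agree outside the disc $|u|\le4\delta$, and they differ by $\frac\delta4(1-\cos\frac\pi k)$ at $\delta e_1$.

In complex notation, for $a+b<k$ the integral of $u^a\bar u^b\phi(c(u))$ over the disc vanishes unless $a=b$, and in that case rotation does not change it. Taking $\phi=h_W(y-\cdot)$ and expanding $h_V$ bounds the total variation distance by $C_k\delta^{k+2}$. Hence the risk is $\gtrsim\nu^{-1/(k+2)}$ for every $k$.

## References

[1] F. Balabdaoui, C. R. Doss and C. Durot (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* 22 (172), 1–60.

[2] A. Carpentier and T. Schlüter (2016). Learning relationships between data obtained independently. *Proc. AISTATS*, PMLR 51.

[3] R. J. Carroll, A. Delaigle and P. Hall (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *J. Amer. Statist. Assoc.* 106, 191–202.

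[4] D. Chetverikov and D. Wilhelm (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* 85, 1303–1320.

[5] M. Chichignoud, V. H. Hoang, T. M. Pham Ngoc and V. Rivoirard (2017). Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Stat.* 11, 682–724.

[6] F. Comte and M.-L. Taupin (2007). Nonparametric estimation of the regression function in an errors-in-variables model. *Statist. Sinica* 17; arXiv:math/0511111.

[7] I. Daubechies (1992). *Ten Lectures on Wavelets.* SIAM.

[8] D. L. Donoho (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* 2, 101–126.

[9] J. Fan and Y. K. Truong (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

[10] P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

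[11] C. R. Hobby and J. R. Rice (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 665–670.

[12] R. G. Krutchkoff (1967). Classical and inverse regression methods of calibration. *Technometrics* 9, 425–439.

[13] G. Pflug and R. J-B Wets (2012). Shape restricted nonparametric regression with overall noisy measurements. Manuscript, February 2012.

[14] P. Rigollet and J. Weed (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 691–717.

[15] A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.

[16] Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

## Appendix

**Basic Facts about test functions.**

1. Let $\beta<\infty$, $\phi\in C^N(\mathbb R)$ and $0<\tau\le1$. Then
$$\sum_n2^{n\beta}\sum_{\psi\in\mathcal W_n}|\langle\phi,\psi\rangle|\lesssim[\phi]_\tau\,\tau^{1/2-\beta}.$$
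When the right side is finite, the wavelet expansion of $\phi$ converges uniformly on $[-1,1]$, and termwise integration gives (5). The same argument with $\alpha$ gives (6).

   Proof: The scaling functions contribute $O(\|\phi\|_\infty)$. For $j\in\{1,N\}$, the mother wavelet is the $j$-th derivative of a compactly supported function. Integration by parts and the bounded overlap of the supports bound the sum of the absolute wavelet coefficients of level $n$ by $C2^{n(1/2-j)}\|\phi^{(j)}\|_1$. Use $j=1$ for $2^n\le1/\tau$ and $j=N$ otherwise, and sum the two geometric series.

2. If $c\in\mathcal C_L$, $\mu\in\mathcal M$ and $J\subset c(I)$ for intervals $I,J$, then $\int_I\varphi_J(c(u))\,d\mu(u)\ge|J|/(3A)$.

   Proof: A 1-Lipschitz map does not increase Lebesgue measure. So the preimage in $I$ of the middle third of $J$ has measure at least $|J|/3$.

**Lemma.** Let $h_V,h_W$ be positive continuous densities satisfying (iv), with $|\hat h_V(t)|\lesssim(1+|t|)^{-\alpha}$ and $|\hat h_W(t)|\lesssim(1+|t|)^{-\beta}$ for finite $\alpha,\beta>3/2$. Let $Q>\max(\alpha,\beta)$ be an integer. Let $\Delta$ be a compactly supported finite signed measure that satisfies (4) with $j_2\le1$ and annihilates the polynomials of degree less than $Q+j_1+j_2$.

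Suppose that $\rho,\rho'$ are probability measures on $[-1,1]^2$, and that $\rho-\rho'$ is $\delta$ times the image of $\Delta$ under $z\mapsto z_0+\delta z$, with $\delta\le1/2$. Let $f,f'$ be their convolutions with $h_V\otimes h_W$. Then
$$\mathrm{KL}(f',f)\le\int\frac{(f-f')^2}{f}\le C_\Delta\,\delta^{\min(2\alpha+1+2j_2,\ 2\beta+1+2j_1)} .$$

**Proof.** The first inequality is standard. Take a smooth partition of unity $\zeta(\cdot-k)$, $k\in\mathbb Z$, with $\zeta$ supported in $[-1,1]$, and put $h_{V,k}=h_V\,\zeta(\cdot-k)$. Then $|\hat h_{V,k}(t)|\le a_k(1+|t|)^{-\alpha}$ with finite $a_k$, because $\hat h_{V,k}$ is the convolution of $\hat h_V$ with a Schwartz function. For large $|k|$, integration by parts bounds $a_k$ by finitely many derivatives of $h_V$ on $[k-1,k+1]$. Hence (iv) gives
$$\sum_ka_k^2\Big/\inf_{|x-k|\le3}h_V(x)<\infty,$$
and the same holds for $W$.

The function $(\rho-\rho')*(h_{V,k}\otimes h_{W,l})$ is supported in the square $|x-k|\le2$, $|y-l|\le2$. These squares have bounded overlap. On each of them $f$ is at least the product of the two corresponding infima. Plancherel's theorem, applied to each term, gives
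$$\int\frac{(f-f')^2}{f}\lesssim\delta^2\iint\frac{|\hat\Delta(\delta s,\delta t)|^2}{(1+|s|)^{2\alpha}(1+|t|)^{2\beta}}\,ds\,dt. \tag{12}$$

The function $\hat\Delta$ is entire, and each of its derivatives is bounded on $\mathbb R^2$. By (4) it is divisible by $s^{j_1}t^{j_2}$, and the quotient vanishes to order $Q$ at the origin. Write $\langle s\rangle=\min(1,|s|)$. Taylor's formula, used at the origin in the unit square and along the axes outside it, gives
$$|\hat\Delta(s,t)|\lesssim\langle s\rangle^Q\langle t\rangle^{j_2}+\langle s\rangle^{j_1}\langle t\rangle^Q .$$
The integral $\int\langle\delta s\rangle^{2j}(1+|s|)^{-2\alpha}ds$ is $O(\delta^{\min(2j,\,2\alpha-1)})$, with an extra factor $\log(1/\delta)$ if $2j=2\alpha-1$. The same holds with $\beta$. Since $2j_2<2\beta-1$, the right side of (12) is
$$O\big(\delta^{2\alpha+1+2j_2}+\delta^{2\beta+1+2j_1}+\delta^{2\alpha+2\beta}\log(1/\delta)\big).$$
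The last term is dominated by the first, because $2\beta>3$. □

**Theorem (Borsuk–Ulam).** If $F$ is a continuous map from the unit sphere of $\mathbb R^{n}$ into $\mathbb R^{k}$ and $k<n$, then $F(\theta)=F(-\theta)$ for some $\theta$.

**Theorem (Lower bounds from testing).** Let $P_0,\dots,P_K$ be laws of the data whose parameters are at mutual distance at least $a$. Suppose that one of the following holds:

(i) $K=1$, and either $\mathrm{KL}(P_1,P_0)\le1$ or the total variation distance is at most $1/2$;

(ii) $K\ge2$, and $\mathrm{KL}(P_k,P_0)\le\frac1{10}\log K$ for all $k$.

Then the maximal expected loss of every estimate is at least $\kappa a$, where $\kappa>0$ is an absolute constant.

(See [15], Theorems 2.2 and 2.5.)
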